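# The value of late pricing under a component open-supply strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A manufacturer who supplies its key component to a rival must decide when to price its own end product. Zhu, Qian, Liu, and Lu (2021) assume that this price is posted together with the wholesale price. This study asks how far the resulting profit can be improved by pricing after the rival. Let $\sigma\ge1$ be the factor by which opening the supply expands the market. Over all atomless distributions of customer values and all other parameters of their model, the largest improvement factor lies between $\sigma+1/(\sigma+3)$ and $\sigma+\min\{4,16/\sigma\}$. The lower bound comes from an explicit market, with a much weaker rival, in which the supply is closed under early pricing and open under late pricing. We also determine when no improvement is possible. For a weaker rival and a regular distribution with a smooth, positive, nonincreasing density, late pricing fails to help for all costs and outside options if and only if the hazard rate is nondecreasing above the zero-cost monopoly price. For a stronger rival and no market expansion, no contingent pricing rule helps.

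**Keywords:** game theory, pricing, decision timing, customer perceived value, market spillover

## 1. Introduction

The owner of a key technology often sells to its own competitors. An electric vehicle maker that offers its batteries to other brands, as BYD Auto chose to do, then manages two prices. Its battery price sets the rival's cost, and its vehicle price limits the markup that the rival can add.

Zhu, Qian, Liu, and Lu (2021), hereafter ZQLL, model this component open-supply strategy. In their game the rival can stay with its present supplier, and a successful opening enlarges the owner's market. They derive equilibrium prices for uniformly distributed customer values, assuming that the owner fixes its product price before the rival moves. We call this *early pricing*. It agrees with the advice of Matsui (2017) for dual channels with linear demand.

The owner could instead announce only the wholesale price, and price its product after seeing the rival's price. We call this *late pricing*. It needs no new contract and no additional commitment. This study addresses two questions:

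(1) When can late pricing improve on early pricing?

(2) How large can the improvement be, and can it change the supply strategy?

Following ZQLL, we distinguish a weaker rival ($0<\theta<1$) from a stronger rival ($\theta>1$), where $\theta$ is the relative customer perceived value.

First, for a weaker rival and regular distributions with smooth, positive, nonincreasing densities, we find the exact boundary. Late pricing never helps if and only if the hazard rate is nondecreasing above the zero-cost monopoly price (Proposition 1). Second, for a stronger rival, even a binding rule that conditions on the rival's price cannot help if the market does not expand or the owner has no cost advantage (Proposition 2). With uniform values, late pricing helps in neither scenario.

Third, if opening expands the market by the factor $\sigma$, late pricing multiplies profit by at most $\sigma+\min\{4,16/\sigma\}$ for every atomless distribution (Proposition 3). Finally, we construct markets with small $\theta$ in which the factor exceeds $\sigma+1/(\sigma+3)$ (Proposition 4). The largest factor is therefore $\sigma+\Theta(1/\sigma)$. Even without market expansion, the gain can exceed 31%.

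Section 2 reviews related work, Section 3 sets up the model, Section 4 presents the results, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Literature review

This study builds on two research streams.

### 2.1. Pricing and timing in dual-channel supply chains

Chiang, Chhajed, and Hess (2003) show that a direct channel can restrain a retailer's markup even when it makes no sales. Several of our early pricing policies use their idea. Arya, Mittendorf, and Sappington (2008) study how wholesale profit softens an integrated supplier's downstream pricing. Matsui (2017) finds, with linear demand, that the direct price should be posted no later than the wholesale price, and Matsui (2018, 2020) studies timing with more channels and with bargaining. The recent model of Wadhwa and Kavitha (2026) also assumes early pricing.

### 2.2. Price leadership and the shape of demand

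Gal-Or (1985) and Amir and Stepanova (2006) relate the advantage of moving second to upward-sloping reaction functions. Lee and Staelin (1997) show that the value of channel leadership depends on the form of demand. It is known that a monopolist passes on at most the whole of a cost change exactly where demand is log-concave (Bulow and Pfleiderer 1983; Weyl and Fabinger 2013). Worst-case profit ratios for supply chains are studied by Perakis and Roels (2007), who compare price-only contracts with centralization.

ZQLL and Matsui (2017) are the closest works. We keep the model of the former, allow general value distributions, and test the timing advice of the latter. We know of no earlier characterization or worst-case bound for this comparison.

## 3. Model setting

Table 1 lists the main notation. Demands and the profits $V$, $u$, $\pi$ and $C$ are measured per unit of market size.

Table 1. Notations

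| Notations | Definitions |
|---|---|
| $M_i$, $M_e$ | The vertically integrated and the exterior manufacturer |
| $w$, $p_i$, $p_e$ | The wholesale price and the two end product prices |
| $m_i$, $m_e$ | The unit assembly and sale costs |
| $Q_i$, $Q_e$ | The end product demands |
| $D(v)$ | The share of customers with perceived value at least $v$ |
| $A$, $\hat A$, $\sigma$ | The original market, the common market, and $\hat A/A$ |
| $\pi$ | $M_e$'s profit with its present supplier, divided by $\hat A$ |
| $\mu$ | $M_e$'s margin $p_e-w-m_e$ |
| $V$, $u$ | The open-supply profits of $M_i$ and $M_e$ |
| $C$ | The closed-supply profit $\max_p\,(p-m_i)D(p)$ |

### 3.1. Assumptions and game sequence

**Industry structure.** The component cost and the brand investment are zero, and $w,m_i,m_e\ge0$. As in ZQLL, $M_e$ must not prefer buying finished products from $M_i$:
$$p_i\ge w+m_e. \tag{1}$$
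The open-supply profits are $V=wQ_e+(p_i-m_i)Q_i$ and $u=\mu Q_e$.

**Market structure.** Closed supply earns $AC$. Open supply expands the market to $\hat A\ge A>0$. As in ZQLL, $M_i$ opens only if it attracts $M_e$, which requires $u\ge\pi$. We treat $\pi>0$ as a free parameter. If $M_i$ could keep the larger market without attracting $M_e$, our results would apply with $\sigma=1$.

**Customer preferences.** A customer values the products of $M_i$ and $M_e$ at $v$ and $\theta v$, where $\theta\ne1$. The value $v$ has an atomless distribution on $[0,1]$, so $D$ is continuous. Rescaling all monetary amounts allows any bounded range of nonnegative values.

The events occur as follows.

Stage 1. $M_i$ opens or closes the supply.

Stage 2. $M_i$ announces $w$. Under early pricing it also fixes $p_i$.

Stage 3. $M_e$ chooses its supplier and sets $p_e$.

Stage 4. Under late pricing, $M_i$ now sets $p_i$.

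To treat both orders together, let a *pricing rule* assign to each $p_e$ a price $p_i$ satisfying (1). An *outcome* is a triple $(w,p_i,p_e)$ in which $p_e$ maximizes $u$ against the rule, $p_i$ follows the rule, and $u\ge\pi$. The outcome is *early* if the rule is constant. It is *late* if the rule maximizes $V$ at every $p_e$.

Let $V^E$ and $V^L$ be the suprema of $V$ over early and late outcomes, with $\sup\emptyset=-\infty$. Thus ties favor $M_i$ under both orders. The total profits are
$$\Pi^E=\max\{AC,\hat AV^E\},\qquad \Pi^L=\max\{AC,\hat AV^L\}.$$
For uniform values, $\Pi^E$ is the equilibrium profit in the game of ZQLL. A pure equilibrium of simultaneous product pricing that attracts $M_e$ is also an early outcome, so it cannot improve on $\Pi^E$.

### 3.2. Demand functions

When $0<\theta<1$,
$$Q_i=D\Big(\max\Big\{p_i,\frac{p_i-p_e}{1-\theta}\Big\}\Big),\qquad Q_e=\big(D(p_e/\theta)-Q_i\big)^+. \tag{2}$$
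Here $u>0$ implies $p_i>p_e/\theta>w+m_e$, so (1) holds automatically whenever $M_e$ earns a profit. When $\theta>1$,
$$Q_e=D\Big(\max\Big\{\frac{p_e}{\theta},\frac{p_e-p_i}{\theta-1}\Big\}\Big),\qquad Q_i=\big(D(p_i)-Q_e\big)^+. \tag{3}$$
Each demand is continuous, nonincreasing in its own price and nondecreasing in the other price. We write the arguments in the order $(p_i,p_e)$.

## 4. Model analysis

We first identify when early pricing cannot be improved, then bound the possible gain, and finally construct markets that nearly attain the bound.

### 4.1. The vertically integrated manufacturer's timing problem

**Scenario I: $0<\theta<1$.** In Lemma 1 and Proposition 1 only, we assume the following.

**(R)** The density $f$ is positive, nonincreasing and twice continuously differentiable on $[0,1]$, and the virtual value $\phi(v)=v-D(v)/f(v)$ satisfies $\phi'>0$.

Let $r=\phi^{-1}(0)$ be the zero-cost monopoly price. When $M_e$ has positive sales, it serves the customers between the cutoffs $x=p_e/\theta$ and $y=\min\{1,(p_i-p_e)/(1-\theta)\}$. Define
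$$s(x,y)=\frac{f(x)}{\theta}+\frac{f(y)}{1-\theta},\qquad \rho(x,y)=\frac{(D(x)-D(y))^2}{s(x,y)}.$$

**Lemma 1:** *Assume (R). Let $0\le x<y\le1$ and $q=D(x)-D(y)$. Suppose that $\mu=q/s(x,y)$, or that $y=1$ and $q/s(x,1)\le\mu\le\theta q/f(x)$. Then $p_e=\theta x$ is a best response to the fixed prices $p_i=\theta x+(1-\theta)y$ and $w=\theta x-m_e-\mu$, whatever the sign of $w$. Moreover, $\rho(x,y)$ decreases in $x$.*

Thus early pricing can induce the cutoffs $(x,y)$ while leaving $M_e$ the profit $\rho(x,y)$, provided that the required $w$ is nonnegative.

**Proposition 1 (Exact boundary in scenario $0<\theta<1$).** *Assume (R), and fix any $\theta\in(0,1)$ and $\sigma\ge1$. The following are equivalent:*

i. *$\Pi^L\le\Pi^E$ for all $m_i,m_e\ge0$ and $\pi>0$.*

ii. *The hazard rate $f/D$ is nondecreasing on $[r,1)$.*

The reason lies in how a price increase by $M_e$ is punished. Under early pricing, a unit increase lowers an interior cutoff $y$ by $1/(1-\theta)$. Under late pricing it lowers $y$ by $1/((1-\theta)\phi'(y))$. The latter is larger exactly where the hazard rate falls, because there $M_i$ answers a price increase with a price cut. So $M_i$ gains from following when its reaction slopes downward. This reverses the usual duopoly pattern, since a supplier wants its rival's markup to be low.

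The uniform and truncated exponential distributions satisfy ii. The density proportional to $(1+3v)^{-3}$ satisfies (R) but violates ii, since $\phi'(v)=\frac12+\frac3{32}(1+3v)^2$, $\phi(1/3)=1/12$ and $\phi'(1/3)=7/8$.

**Scenario II: $\theta>1$.** Here we can also cover rules that $M_i$ would not want to follow after seeing $p_e$.

**Proposition 2 (Contingent pricing in scenario $\theta>1$).** *For every atomless distribution, every outcome of every pricing rule satisfies $V\le\max\{V^E,C\}$. Moreover, $\hat AV\le\Pi^E$ in each of the following cases: ① $\sigma=1$; ② $m_i\ge m_e$; ③ values are uniform and the outcome is late.*

Propositions 1 and 2 show that, for the uniform values studied by ZQLL, late pricing cannot raise profit at any parameter values.

### 4.2. An upper bound on the gain from late pricing

We now drop (R). The key step is that early pricing recovers a fixed share of what $M_i$ could extract if $M_e$ served all the buyers of a late outcome.

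**Lemma 2:** *Let $0<\theta<1$. For a late outcome, put $B=(p_e-m_e)D(p_e/\theta)-u$. If $B>0$, then $V^E\ge B/4$.*

**Proposition 3 (Upper bound).** *For every atomless distribution and all $\theta\ne1$, $m_i,m_e\ge0$ and $\pi>0$,*
$$\Pi^L\le\max\Big\{5,\frac{\sigma+\sqrt{\sigma^2+64}}2\Big\}\Pi^E\le\Big(\sigma+\min\Big\{4,\frac{16}\sigma\Big\}\Big)\Pi^E.$$

### 4.3. A lower bound and the supply strategy decision

**Proposition 4 (Lower bound).** *Fix $\sigma\ge1$, and let $b\in(0,1/3)$ solve $\sigma b=(1-b)^3$. For every $\Gamma<\sigma+b$ there is a market, with small $\theta$ and a nondecreasing density, such that:*

i. *under early pricing, $M_i$ strictly prefers closed supply;*

ii. *under late pricing, $M_i$ opens the supply, and $\Pi^L>\Gamma\,\Pi^E>0$.*

Since $(1-b)^3>1-3b$, we have $b>1/(\sigma+3)$. Taking the supremum over all markets with the given $\sigma$ and $\Pi^E>0$, Propositions 3 and 4 yield
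$$\sigma+\frac1{\sigma+3}\;<\;\sup\frac{\Pi^L}{\Pi^E}\;\le\;\sigma+\min\Big\{4,\frac{16}{\sigma}\Big\}. \tag{4}$$
For $\sigma=1$, $b=0.3176\ldots$.

The market contains a concentrated group of premium customers. Under late pricing, $M_i$ keeps them by matching any price cut, and $M_e$ serves the others. A price fixed early cannot do this. If it is high, $M_e$ undercuts it and takes the premium group. If it is low enough to prevent that, $M_e$ earns too little to change supplier. A nondecreasing density has a nondecreasing hazard rate, so the example also shows that (R) cannot be omitted from Proposition 1.

## 5. Conclusion

This study measures how much the profit in the open-supply game of ZQLL depends on when the end product is priced.

For the vertically integrated manufacturer: (1) early pricing loses nothing under uniform values; (2) against a weaker rival and under (R), the hazard rate decides whether this remains true for all costs and outside options; (3) for general distributions, closed supply may result from the pricing order alone, and (4) bounds the largest loss from both sides. For the exterior manufacturer, Proposition 4 shows that it may obtain the component only if its supplier stays free to answer its price cuts.

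Two questions remain open. The constant in the $\Theta(1/\sigma)$ term is not determined, and for $\sigma=1$ we only place the largest factor between $1.317$ and $5$. For $\theta>1$, $\sigma>1$, $m_i<m_e$ and nonuniform values, Proposition 2 bounds the factor by $\sigma$, but we do not know whether late pricing can attain it.

## Appendix. Proofs

### Proof of Lemma 1

Since $\phi'=2+Df'/f^2$, (R) gives $0\le-Df'<2f^2$ and $\phi'\le2$.

Fix $p_i$ and regard $Q=Q_e$ as a function of $p_e$ on the interval where it is positive. At the current cutoffs, its slope is $-f(x)/\theta$ while $M_i$ has no sales, and $-s(x,y)$ afterwards. On both pieces,
$$QQ''\le-D(x)f'(x)/\theta^2<2f(x)^2/\theta^2\le2Q'^2.$$
Hence the marginal revenue $p_e+Q/Q'$ increases on each piece. It also jumps upward at the kink. The derivative of $u$ is $Q'\cdot(p_e+Q/Q'-w-m_e)$, so the first-order conditions are sufficient. These are the stated conditions on $\mu$.

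Finally, $\partial\rho/\partial x$ has the sign of $-2f(x)s-qf'(x)/\theta$, which is at most $-(2f(x)^2+D(x)f'(x))/\theta<0$. ∎

### Proof of Proposition 1

Condition ii says that $\phi'\ge1$ on $[r,1]$. Put $c_1=m_e/\theta$ and $c_2=(m_i-m_e)/(1-\theta)$. By the standard decomposition into a base product and an upgrade (e.g., Johnson and Myatt 2003), the joint profit $V+u$ at cutoffs $x\le y$ is
$$I(x,y)=\theta(x-c_1)D(x)+(1-\theta)(y-c_2)D(y).$$
We repeatedly use that $(v-c)D(v)$ has derivative $(c-\phi(v))f(v)$.

Consider Stage 4 at a price $p_e=\theta x$ with $x<1$ and $\mu>0$. Call a price $p_i\le x$ satisfying (1) *exclusionary*. It earns $(p_i-m_i)D(p_i)=I(p_i,p_i)$. A price $p_i\ge x$ with cutoff $y$ earns
$$wD(x)+(1-\theta)(y-\kappa)D(y),\qquad \kappa=c_2-\frac{\mu}{1-\theta}. \tag{5}$$
The unique maximizer of (5) is the point $y\in[x,1]$ at which $\phi$ is closest to $\kappa$.

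**ii implies i.** Take a late outcome with cutoffs $x<y$, sales $q=D(x)-D(y)$ and $u=\mu q$. Then $\phi(y)\le\kappa$, with equality if $y<1$. We construct an early outcome in which $M_e$ earns $u$ and $M_i$ earns at least $V$.

Say that there is a *tie* if some exclusionary price $\hat p$ is also optimal for $M_i$. In that case $\hat p<x$, by uniqueness in (5). Raising $\hat p$ is unprofitable, so $\phi(\hat p)\ge m_i$ and $\hat p\ge r$.

We first claim that
$$\mu f(x)/\theta\le q. \tag{6}$$
After a small cut in $p_e$, the response of $M_i$ is not exclusionary. Without a tie, this follows by continuity. With a tie, $m_i<\phi(x)<\kappa$, so
$$w=\theta x+(1-\theta)\kappa-m_i>\theta D(x)/f(x).$$
Cutting $p_e$ with $y$ fixed then raises (5) at the rate $wf(x)/\theta-D(y)>0$, while the set of exclusionary prices shrinks. In either case the cut raises $\kappa$, so the cutoff $y$ does not fall. Thus $M_e$ gains sales at a rate of at least $f(x)/\theta$, and optimality of $p_e$ gives (6).

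*Case 1: $\rho(x,y)\le u$.* Let $y^*=\phi^{-1}(\min\{c_2,1\})\ge y$. Suppose that $y^*<1$, and put $\Delta=D(y)-D(y^*)$. Since $\phi(y^*)-\phi(y)=\mu/(1-\theta)$, $\phi'\le2$ and $f$ is nonincreasing, we have $2\Delta\ge\mu f(y^*)/(1-\theta)$. With (6), this gives $\mu s(x,y^*)\le q+2\Delta$. Hence
$$\rho(x,y^*)\ge\mu\frac{(q+\Delta)^2}{q+2\Delta}\ge u.$$
If instead $y^*=1$, then (6) gives $u\le\theta D(x)^2/f(x)$. In both situations, continuity and Lemma 1 provide fixed prices that induce cutoffs $(x,y')$ with $y'\in[y,y^*]$ and leave $M_e$ exactly $u$. Since $\phi\le c_2$ on $[y,y^*]$, we have $I(x,y')\ge I(x,y)$.

*Case 2: $\rho(x,y)>u$ and $y\le r$.* Choose $x'\in(x,y)$ with $\rho(x',y)=u$, and induce $(x',y)$ by Lemma 1. Since $\phi\le0\le c_1$ on $[x,x']$, we have $I(x',y)\ge I(x,y)$.

In Cases 1 and 2 the new product price is at least $\theta x+(1-\theta)y$. So $M_e$ could still sell $q$ at its old price. As its best profit is $u$, the new wholesale price is at least $w\ge0$.

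*Case 3: $\rho(x,y)>u$ and $y>r$.* There must be a tie. Otherwise a small increase $\varepsilon$ in $p_e$ would lower $y$ by at most $\varepsilon/(1-\theta)$, because $\phi'\ge1$. Optimality of $p_e$ would give $q\le\mu s(x,y)$, that is, $\rho(x,y)\le u$.

Thus $V=I(\hat p,\hat p)$. By Lemma 1, $\rho(\hat p,y)>u$, so $\rho(\hat p,y')=u$ for some $y'\in(\hat p,y)$. Induce $(\hat p,y')$ by Lemma 1, and use primes for the new prices, sales and margin. Then $\mu'q'=u$ and $\mu'\le(1-\theta)q'/f(y')$. From $\phi(y)\le\kappa$ and $\phi(y)-\phi(y')\ge y-y'$,
$$I(\hat p,y')-V=(1-\theta)\int_{\hat p}^{y'}(c_2-\phi)f\,dv\ge\mu q'+(1-\theta)(y-y')q'.$$
If $q'\ge q$, this is at least $u$. If $q'<q$, then $\mu'>\mu$ and $f(y')(y-y')\ge D(y')-D(y)\ge q-q'$. The right side is then at least $\mu q'+\mu'(q-q')\ge u$. So $M_i$ earns at least $V$.

Finally, $m_i\le\phi(\hat p)\le\hat p\le p_i'\le y'$ gives $(p_i'-m_i)D(y')\le(p_i'-m_i)D(p_i')\le V$. The remaining part $w'q'$ of $M_i$'s profit is therefore nonnegative, and $w'\ge0$.

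**i implies ii.** Suppose that $\phi'(y)<1$ for some $y\in(r,1)$. For small $\delta>0$ set
$$x=y-\delta,\qquad q=D(x)-D(y),\qquad \mu=q\Big/\Big(\frac{f(x)}\theta+\frac{f(y)}{(1-\theta)\phi'(y)}\Big).$$
Choose the costs and the outside option by
$$c_1=\phi(x)-\mu/\theta,\qquad c_2=\phi(y)+\mu/(1-\theta),\qquad\pi=\mu q.$$
As $\delta\to0$, both $c_1$ and $c_2$ tend to $\phi(y)>0$, so $m_i,m_e>0$ for small $\delta$. Let $w=\theta(x-\phi(x))>0$, so that $p_e=\theta x$ has margin $\mu$. The function
$$H(x',y')=I(x',y')-\mu(D(x')-D(y'))=\theta(x'-\phi(x))D(x')+(1-\theta)(y'-\phi(y))D(y')$$
has the unique maximizer $(x,y)$. Call its maximum $V$. Every response to $p_e$ earns a value of $H$, so $M_i$ responds with the cutoff $y$ and earns $V$. Also $C=\max_vH(v,v)<V$.

We check that $p_e$ is optimal for $M_e$. At a nearby price $p_e+\varepsilon$ with positive margin, (5) shows that $M_e$ sells at most the positive part of
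$$\tilde Q(\varepsilon)=D(x+\varepsilon/\theta)-D\big(\phi^{-1}(\phi(y)-\varepsilon/(1-\theta))\big).$$
On a fixed neighborhood of $0$, $\tilde Q'$ is negative and bounded away from zero, and $\tilde Q''$ is bounded, uniformly for small $\delta$. Hence there is a fixed $\eta>0$ such that, for small $\delta$, the function $(\mu+\varepsilon)\tilde Q(\varepsilon)$ is concave on $[-\eta,\eta]$, $\mu<\eta$, and $\tilde Q(\eta)<0$. Its derivative at $0$ vanishes by the choice of $\mu$. Prices below $p_e-\eta$ have negative margins, and prices above $p_e+\eta$ sell nothing. So this is a late outcome, and $V^L\ge V$.

Now take any early outcome earning at least $C$, with cutoffs $(x',y')$, sales $q'$ and margin $\mu'$. Then $I(x',y')\ge C$. As $\delta\to0$, $I$ converges uniformly to a function with the unique maximizer $(y,y)$, and $C$ converges to its maximum. So all such cutoffs converge uniformly to $(y,y)$. Since $\phi'(y)<1$, there is $\lambda\in(0,1)$ with $s(x',y')\le\lambda^2q/\mu$ for small $\delta$.

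A small price increase does not benefit $M_e$, so $q'\le\mu's(x',y')$. Therefore
$$\mu q=\pi\le\mu'q'\le\lambda^2\mu'^2q/\mu,$$
which gives $\mu\le\lambda\mu'$. The early profit is then
$$H(x',y')-(\mu'-\mu)q'\le V-(1-\lambda)\pi.$$
Hence $\max\{C,V^E\}<V$, and $\Pi^E<\Pi^L$ for every $\sigma\ge1$. ∎

### Proof of Proposition 2

Take an outcome with $V>0$, and put $k=\theta-1$.

Suppose first that $w+m_e\ge p_e/\theta$. Replace the rule by the constant price $w+m_e$. The demands at $p_e$ are unchanged, and by (1) no other price sells more for $M_e$ than before. Hence $V^E\ge V$.

Otherwise put $a=\min\{p_i,p_e/\theta\}\ge w+m_e$ and $t=(p_e-a)/k\ge a$. Then $Q_e=D(t)>0$ and $Q_i=D(a)-D(t)$. Define
$$J=(a-m_i)(D(a)-D(t))+(a-m_e)D(t).$$
We have $V\le J$ and $V+u=J+ktD(t)$.

*Claim: if $(t_0-m_e)D(t_0)\ge J$ for some $t_0\le t$, then $V^E\ge V$.*

Let $t^*$ maximize $vD(v)$ on $[t_0,1]$. Then $t^*D(t^*)\ge tD(t)$ and $(t^*-m_e)D(t^*)\ge J$. Post $p_i'=t^*$ and $w'=V/D(t^*)$, which satisfy (1). At the price $\theta t^*$, $M_e$ earns $(\theta t^*-m_e)D(t^*)-V\ge u$. A higher price $t^*+kv$ earns $(t^*-m_e-w')D(v)+kvD(v)$, which is no larger. So some best response is at most $\theta t^*$. There $Q_i=0$ and $M_i$ earns at least $w'D(t^*)=V$. This proves the claim.

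If $m_i\ge m_e$ or $a=t$, the claim applies with $t_0=a$. If $m_i<m_e$, then $V\le J\le(a-m_i)D(a)\le C$. This proves the first assertion, ① and ②.

For ③ it remains to treat $m_i<m_e$ and $a=p_i<t$. Note that $\mu\ge kt$ by (1). In Stage 4, a price $p\in[w+m_e,p_e/\theta]$ earns
$$(p-m_i)(1-p)-(p-m_i-w)\big(1-(p_e-p)/k\big)^+,$$
and higher prices earn the same as $p_e/\theta$. This function is strictly concave because $p-m_i-w>0$. So, near the given $p_e$, the response is $\max\{w+m_e,(p_e+w+\theta m_i)/(2\theta)\}$.

If $p_i=w+m_e$, a price cut gains $M_e$ sales at the rate $1/k$. Hence $kt\le\mu\le k(1-t)$, and $p_i-m_i\le t\le1-t$.

If $p_i>w+m_e$, the rate is at least $1/(2k)$, so $t\le2(1-t)$. The first-order condition $t-p_i=(p_i-m_i)+(p_i-m_i-w)/k$ then gives $p_i-m_i\le t/2\le1-t$.

In both cases $(t-m_e)D(t)-J=(t-p_i)(1-t-p_i+m_i)\ge0$, and the claim applies with $t_0=t$. ∎

### Proof of Lemma 2

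Put $a=p_e-m_e$, $T=D(p_e/\theta)$, $R=aT$ and $\xi=\sqrt{u/R}\in(0,1)$. Then $B=(1-\xi^2)R$. We first show that
$$(p-m_e-w)\,Q_e(m_i,p)\le u\quad\text{for every price }p. \tag{7}$$
Suppose that the late response to $p$ left $M_e$ with sales below $Q_e(m_i,p)$. That response would be below $m_i$, and $M_i$ would sell a positive amount at a loss. The price $m_i$ would satisfy (1) and earn strictly more, a contradiction. So the late response leaves $M_e$ at least $Q_e(m_i,p)$, and (7) follows from the optimality of $p_e$.

*Case 1: $Q_i(m_i,p_e)\le(1-\xi)T/2$.* Post the wholesale price $w/2$ and the product price $m_i$. From $u\le(a-w)T$ we get $a-w/2\ge(1+\xi^2)a/2$. At $p_e$, $M_e$ therefore earns at least
$$\frac{R(1+\xi^2)(1+\xi)}4=u+\frac B4+\frac{R\,\xi(1-\xi)^2}4\ge u+\frac B4.$$
If its best response sells $q'$, then (7) bounds its profit by $u+wq'/2$. So $M_i$ earns $wq'/2\ge B/4$.

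*Case 2: $Q_i(m_i,p_e)>(1-\xi)T/2$.* Let $p_1$ maximize $(p-m_e)D(p/\theta)$ over $p\ge p_e$. Put $a_1=p_1-m_e$, $T_1=D(p_1/\theta)$, $R_1=a_1T_1\ge R$ and $X=(1-\xi)R/2$. Since $a_1Q_i(m_i,p_1)>X$, some $p_i'\ge m_i$ satisfies $Q_i(p_i',p_1)=X/a_1$. Post $p_i'$ and $w'=X/T_1$. At $p_1$, $M_e$ earns
$$\frac{(R_1-X)^2}{R_1}\ge\frac{(R-X)^2}{R}=\frac{R(1+\xi)^2}4\ge u.$$
At a price $m_e+\lambda a_1$ with $\lambda\ge1$, it sells at most $(T_1/\lambda-X/a_1)^+$. Its profit there is at most the positive part of $R_1+X^2/R_1-X(\lambda+1/\lambda)$, which is largest at $\lambda=1$. So some best response is at most $p_1$, and $M_i$ earns at least
$$w'(T_1-X/a_1)=X(1-X/R_1)\ge X(1-X/R)=B/4. \qquad ∎$$

### Proof of Proposition 3

Put $N=\Pi^E/\hat A=\max\{C/\sigma,V^E\}$. For $\theta>1$, Proposition 2 gives $V^L\le\sigma N$.

Let $\theta<1$, and take a late outcome with $V>0$. Write $a=p_e-m_e>w$, $q=Q_e$, $g=Q_i$ and $z=p_i-m_i-a$. Set
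$$S=wq,\qquad Y=ag,\qquad Z=zg.$$
Then $B=S+Y$, $V=B+Z$ and $V-C\le S$. By Lemma 2, $0\le B\le4N$.

If $SV\le B^2$, then $(V-\sigma N)V\le16N^2$. This gives $V\le N(\sigma+\sqrt{\sigma^2+64})/2$.

Suppose that $SV>B^2$, which rearranges to $S(Z-Y)>Y^2$. Then $g>0$ and $z>a>w$. Take any $p\in[p_i-a,p_i]$ satisfying (1). Optimality in Stage 4 and the inequality $Q_e(p,p_e)\ge q+g-Q_i(p,p_e)$ imply
$$(p-m_i-w)\,Q_i(p,p_e)\le(z+a-w)g.$$
Since $p-m_i\ge z$, we obtain $Q_i(p,p_e)\le g+ag/(z-w)$. Hence
$$aQ_e(p,p_e)\ge aq-\frac{a^2g}{z-w}\ge aq-\frac{Y^2}{Z-Y}>aq-S=u. \tag{8}$$
Because $Q_e(w+m_e,p_e)=0$, the price $w+m_e$ cannot lie in $[p_i-a,p_i]$. So $p_i-a$ satisfies (1), and (8) holds for it.

Now post the wholesale price $0$ and the product price $p_i-a$. By (8), $M_e$ participates. Its best response $p_e'$ has positive sales and exceeds $m_e$, so $(p_i-a)-p_e'<p_i-p_e$. By (2), $M_i$ sells at least $g$ and earns at least $Z$. Thus $V=B+Z\le5N$.

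The second inequality of the proposition follows from $5\le\sigma+\min\{4,16/\sigma\}$ and $\sqrt{\sigma^2+64}\le\sigma+\min\{8,32/\sigma\}$. ∎

### Proof of Proposition 4

**The market.** Put
$$h=2-b,\qquad g=(1-b)^2,\qquad q=bh=1-g,\qquad P=g/b>4/3.$$
The equation for $b$ gives $Pg=\sigma(1-b)$. Fix $0<\varepsilon<b(1-b)$, and let $\delta>0$ be sufficiently small in terms of $b$ and $\varepsilon$.

Let $\zeta$ have density $b$ on $[0,h]$ and density $g/\delta$ on $[h,h+\delta]$, and write $G(z)=\Pr(\zeta\ge z)$. Set
$$\theta=\frac\delta{1+\delta},\quad v=1+\frac1\delta+(1+\delta)\zeta,\quad m_e=0,\quad m_i=\frac1\delta+1+h-P,\quad \pi=b+\varepsilon.$$
Dividing all monetary amounts by the largest value gives a nondecreasing density on $[0,1]$.

We have $\theta v=1+\delta\zeta$ and $(1-\theta)v=1/\delta+\zeta$. So a customer prefers the product of $M_i$ to that of $M_e$ exactly when $\zeta\ge z$, where $z=p_i-p_e-1/\delta$.

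**Closed supply.** Here $C=\max_z\,(P-h+(1+\delta)z)G(z)$. On $[0,h]$, the function $(P-h+z)G(z)$ has derivative at least $g-Pb=0$. It follows that
$$\sigma(1-b)\le C\le\sigma(1-b)+4\delta. \tag{9}$$

**Late pricing.** Let $w=1-\pi/q\in(0,1)$, and consider any $p_e\ge w$. For $z\ge(p_e-1)/\delta$, the profit of $M_i$ is
$$wD(p_e/\theta)+(p_e-w+P-1+z-h)\,G(z).$$
For smaller $z$, $M_e$ sells nothing. Since $P-1>1/3>\delta$, the second term decreases strictly on $[h,h+\delta]$, and it is zero beyond. So after any best response, $M_e$ sells only to customers with $(p_e-1)/\delta\le\zeta\le h$.

For $p_e\le1$, its profit is thus at most $(1-w)q=\pi$. For $p_e>1$, it is at most $(p_e-w)(q-b(p_e-1)/\delta)^+$, which is at most $\pi$ for small $\delta$.

At $p_e=1$, the profit of $M_i$ increases in $z$ for $z\le0$. On $[0,h]$ its derivative is at least $g-(P-w)b>0$. So $M_i$ responds with $z=h$, and $M_e$ earns exactly $\pi$. This is a late outcome, and
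$$V^L\ge wq+Pg=(\sigma+b)(1-b)-\varepsilon. \tag{10}$$

**Early pricing.** Take any early outcome. Positive sales of $M_e$ require $\mu\le p_e\le1+3\delta$ and $z>0$. We show that $z\ge h+\delta$.

If $h\le z<h+\delta$, a small price cut gains $M_e$ sales at a rate of at least $g/\delta$. Optimality gives $\mu g/\delta\le Q_e\le1$. Then $u\le\delta/g<\pi$, a contradiction.

If $z<h$, cutting the price by $h-z+4\delta$ wins every customer. Hence $u\ge\mu-(h-z)-4\delta$, which also holds trivially if the cut exceeds $\mu$. Since $Q_e\le bz$,
$$u\le b\mu z\le b\mu(2-b+u-\mu+4\delta).$$
This rearranges to
$$(u-b)(1-b\mu)\le-b(1-\mu)^2+4b\mu\delta.$$
As $b\mu\le1/2$, we get $u\le b+4\delta<\pi$, again a contradiction.

Thus $M_i$ sells no end products in any early outcome, and by (9),
$$V^E\le1+3\delta-\pi<1-b\le C/\sigma.$$
This proves i, and $\Pi^E=AC>0$. By (9) and (10),
$$\frac{\hat AV^L}{\Pi^E}\ge\frac{\sigma\,[(\sigma+b)(1-b)-\varepsilon]}{\sigma(1-b)+4\delta}.$$
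The right side tends to $\sigma+b>1$ as $\delta\to0$ and then $\varepsilon\to0$. This proves ii. ∎
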